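# On the number of profiles needed to reproduce the entropy-based weights of interacting criteria

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kojadinovic [13] obtains a fuzzy measure on $q$ criteria from the normalized joint entropies of a set of profiles. We show that, in the worst case, this construction needs exponentially many profiles even when the profiles and their masses are designed with full knowledge of the population. For binary criteria and a fixed tolerance $\varepsilon$ on global scores in $[0,1]$, the worst-case number of distinct profiles is $2^{\Theta(q)}$ if $0<\varepsilon<1/2$, and $\Theta(q)$ if $1/2\le\varepsilon<1$.

*Key words:* Multicriteria decision making; Choquet integral; entropy; limited independence; algebraic geometry codes.

## 1 Introduction

Let $N=\{c_1,\dots,c_q\}$ be a set of criteria, and let $p$ be the distribution of the profiles $x=(x_1,\dots,x_q)$ in a population of alternatives. In the unsupervised approach of Kojadinovic [13], a coalition $S\subseteq N$ receives the weight

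$$\nu_p(S)=\frac{h_p(S)}{h_p(N)},$$

where $h_p(S)$ is the joint Shannon entropy of the criteria in $S$. Global scores are Choquet integrals with respect to $\nu_p$. They are estimated by substituting for $p$ the empirical distribution of the available profiles.

This estimator is shown in [13] to be consistent and asymptotically normal. That paper ends by warning that the number of profiles must grow almost exponentially with $q$. The simplest instance suggests that the warning might only concern profiles drawn at random.

**Example** *Students pass or fail each of $q$ subjects independently with probability $1/2$, so that $\nu_p(S)=|S|/q$. Fix a set $S$ containing half of the subjects, and draw $n$ students at random, where $2\le n\le 2^{q/5}$. With probability at least $1-2^{-q/10}$ their results on $S$ are all different, and $S$ receives the weight $1$ instead of $1/2$. Yet we shall see that $q+1$ suitably weighted profiles reproduce all the weights as accurately as desired.*

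The bound $\log n$ on the entropy of $n$ profiles is no obstacle here, because the weights are ratios of entropies. Can every population be replaced in this way by a moderate number of well-chosen profiles? If not, does it help to average the fuzzy measures of many small sets of profiles?

We answer both questions negatively. For every fixed $\delta\in(0,1/2)$ and all large $q$, we construct a population on $\{0,1\}^q$ for which every weighted set of at most $2^{\gamma_\delta q}$ profiles gives a mean absolute error of at least $1/2-\delta$ on the global scores of that population's own members. Here $\gamma_\delta>0$ depends only on $\delta$. The profiles may be synthetic and may use any scale. The bound also holds for averages of the resulting fuzzy measures and of fuzzy measures that are additive of order at most $\gamma_\delta q$. The constant $1/2$ is optimal, since $q+2$ weighted profiles always give an error below $1/2$.

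Earlier lower bounds are of three kinds.

- Estimating an entropy on $K$ points to a small constant additive error takes of the order of $K/\log K$ random observations [17,18], and a constant-factor approximation takes a power of $K$ [3]. These bounds concern an unknown distribution and do not apply to designed profiles.
- Cormode, Dickens and Woodruff [6] prove $2^{\Omega(q)}$ space bounds for approximating, within constant factors, the numbers of distinct rows and the frequency moments of the projections of a table. This amounts to a constant additive error on Rényi entropies of order other than one. We deal with Shannon entropy, allow rescaling, and tolerate an error of nearly half the total entropy.
- Some monotone submodular functions have no accurate short description, and hence no accurate approximation by coverage functions [1,2,8]. These results count matroids that are not known to be entropic, whereas our target must be the entropy function of binary criteria.

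To our knowledge, no superpolynomial lower bound was known for the present problem.

Our proof compares two random coalitions. One is built from independent choices, and the other from choices that are only $k$-wise independent. The main step shows that the entropy function of $n$ profiles cannot strongly favor the first over the second once $k$ is a large multiple of $\log n$. We then construct binary criteria that do favor the first, for $k$ proportional to $q$.

Section 2 states the problem and gives the upper bounds. Section 3 compares the two random coalitions. Section 4 contains the construction and the lower bound.

## 2 Fuzzy measures generated by tables of profiles

### 2.1 Tables and global scores

Logarithms are in base $2$. We use the standard properties of entropy $H$ and mutual information $I$ [7].

A *fuzzy measure* is a monotone set function $\mu$ on $N$ with $\mu(\emptyset)=0$ and $\mu(N)=1$. It is *$\kappa$-additive* if its Möbius coefficients $a^\mu(A)$ vanish for $|A|>\kappa$ [12]. The Choquet integral of $x\in[0,1]^q$ is

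$$C_x^\mu=\int_0^1\mu(\{c_i:x_i\ge u\})\,du .$$

In particular, the indicator profile $\mathbf 1_S$ has score $\mu(S)$. Hence

$$\|\mu-\nu\|:=\max_{S\subseteq N}|\mu(S)-\nu(S)|=\max_{x\in[0,1]^q}|C_x^\mu-C_x^\nu| .$$

**Definition 1** *A table is a finitely supported probability distribution $p$ on $\mathbb R^q$ that is not a Dirac mass. Its size is the number of profiles in its support. It is binary if its support lies in $\{0,1\}^q$.*

Every table defines a submodular fuzzy measure $\nu_p$. The estimator of [13] computed from $n$ profiles is the fuzzy measure of a table of size at most $n$. This remains true after any reweighting or discretization of the profiles.

**Definition 2** *We denote by $n(q,\varepsilon)$ the least $n$ such that, for every binary table $p$, some table $p'$ of size at most $n$ satisfies $\|\nu_{p'}-\nu_p\|\le\varepsilon$.*

The lower bound will be proved against a larger class of approximations.

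**Definition 3** *For an integer $\kappa\ge1$, the class $\mathcal M_\kappa$ is the convex hull of the fuzzy measures of all tables of size at most $2^\kappa$, together with all $\kappa$-additive fuzzy measures.*

There is no restriction on the number of terms in a convex combination.

### 2.2 What small tables achieve

Let $A_1,\dots,A_r$ be nonempty coalitions and let $(w_1,\dots,w_r)$ be a probability vector. Consider the coverage function

$$\mu(S)=\sum_{i:\,A_i\cap S\ne\emptyset}w_i. \tag{1}$$

Let $p_\rho$ put mass $1-\rho$ on the zero profile and mass $\rho w_i$ on $\mathbf 1_{A_i}$. The restriction of a random profile to $S$ is nonzero with probability $\rho\mu(S)$, and then has at most $r$ possible values. Therefore

$$h_{p_\rho}(S)=\mu(S)\,\rho\log(1/\rho)+O(\rho)\qquad(\rho\to0).$$

Thus $\mu$ is a limit of fuzzy measures of binary tables of size at most $r+1$.

**Example (Continued)** *Take $A_i=\{c_i\}$ and $w_i=1/q$. One student who fails everything, together with $q$ students of small mass who each pass one subject, reproduces the weights $|S|/q$ to any accuracy.*

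**Proposition 4** *Let $p$ be a binary table.*

(i) *For $1\le\kappa\le q$, some $\mu\in\mathcal M_\kappa$ satisfies $\|\mu-\nu_p\|\le\frac12-\frac{\kappa}{10q}$.*

(ii) *Some binary table $p'$ of size at most $q+2$ satisfies $\|\nu_{p'}-\nu_p\|<\frac12$.*

**Proof.** Write $\nu=\nu_p$. Partition $N$ into $K=\lceil q/\kappa\rceil$ groups $N_1,\dots,N_K$ of at most $\kappa$ criteria, and put

$$\psi(S)=\frac1K\sum_{i=1}^K\nu(S\cap N_i).$$

Subadditivity and monotonicity give $\nu/K\le\psi\le\nu$. Let $\omega$ be the additive fuzzy measure with $\omega(\{c_i\})=\nu(\{c_1,\dots,c_i\})-\nu(\{c_1,\dots,c_{i-1}\})$. Submodularity gives $\omega\le\nu$. Let $\mu_{\max}$ be equal to $1$ on every nonempty coalition. With $\lambda=K/(2K+1)$, define

$$\mu=\lambda\mu_{\max}+\lambda\psi+\bigl(1-\lambda-\lambda\psi(N)\bigr)\omega .$$

The coefficients are nonnegative and $\mu(N)=1$. The measure $\mu_{\max}$ comes from the two profiles $0$ and $\mathbf 1_N$. Each nonzero function $S\mapsto\nu(S\cap N_i)$ is a multiple of the fuzzy measure of a table of size at most $2^\kappa$, obtained by setting the criteria outside $N_i$ to zero. Hence $\mu\in\mathcal M_\kappa$.

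For $S\neq\emptyset$ we have

$$\lambda+\frac{\lambda}{K}\nu(S)\le\mu(S)\le\lambda+\nu(S).$$

Since $1-\lambda-\lambda/K=\lambda$, this yields $\|\mu-\nu\|\le\lambda=\frac12-\frac1{4K+2}$. Assertion (i) follows from $4K+2\le10q/\kappa$.

For $\kappa=1$ the function $\psi$ is additive. Then $\mu$ has the form (1) with the coalitions $N,\{c_1\},\dots,\{c_q\}$, and (ii) follows by taking $\rho$ small. $\square$

## 3 Entropy of small tables under limited independence

### 3.1 Preliminaries

Fix a finite set $F$, integers $1\le k\le\ell$, and pairwise disjoint *blocks* $B_{j,\alpha}\subseteq N$ indexed by $j\in\{1,\dots,\ell\}$ and $\alpha\in F$. A word $z\in F^\ell$ selects the coalition

$$S(z)=\bigcup_{j=1}^{\ell}B_{j,z_j}.$$

Throughout this section, $Z$ is uniform on $F^\ell$. The random word $Z'$ is *$k$-wise uniform*, meaning that any $k$ of its coordinates are independent and uniform.

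A *box* is a product $R=R_1\times\dots\times R_\ell$ of nonempty subsets of $F$. Its *deficiency* is

$$\Lambda(R)=\sum_{j=1}^\ell\left(1-\frac{|R_j|}{|F|}\right).$$

We need a relative-error form of the inclusion–exclusion estimate of Even et al. [10].

**Lemma 5** *If $\Lambda(R)\le k/10$, then*

$$|P(Z'\in R)-P(Z\in R)|\le2^{-k}P(Z\in R).$$

**Proof.** Put $u_j=1-|R_j|/|F|$ and $J=\{j:u_j>1/2\}$. Then $|J|\le k/5$, so $r:=k-|J|\ge4k/5$. The coordinates in $J$ have the same law for $Z$ and $Z'$. Given any values of these coordinates, the remaining ones are $r$-wise uniform in both cases.

By the Bonferroni inequalities, the conditional probability that every remaining coordinate lies in its set $R_j$ is between the inclusion–exclusion sums truncated at orders $r-1$ and $r$. These two sums are the same for $Z$ and $Z'$, and they differ by at most

$$\frac{\Lambda(R)^r}{r!}\le\left(\frac{e\Lambda(R)}{r}\right)^r\le\left(\frac e8\right)^{4k/5}\le2^{-6k/5}.$$

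For $Z$, the conditional probability is $\prod_{j\notin J}(1-u_j)\ge4^{-\Lambda(R)}\ge2^{-k/5}$. The relative error is therefore at most $2^{-k}$. $\square$

### 3.2 Comparison of two random coalitions

Bazzi [4] showed that $O(\log^2n)$-wise independence fools disjunctions of $n$ terms to constant error. For an exponential lower bound we need a statement about entropy in which $k$ is linear in $\log n$. Its error must also be proportional to $h(N)$, which can be arbitrarily small.

**Proposition 6** *Let $Y$ be a random profile taking at most $n$ values, and let $h(S)$ be the entropy of its restriction to $S$. Suppose that $0<\theta\le1/32$ and $\log(2n)\le\theta k$. Then, with $\beta=21\theta\log(1/\theta)$,*

$$E\,h(S(Z'))\ge\tfrac12E\,h(S(Z))-\beta\,h(N).$$

The proof reads the selected blocks one at a time and keeps only the observations that a majority vote fails to predict, as in the halving algorithm [14].

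**Proof.** We may assume that $Y$ is nonconstant, and we take it independent of $Z$ and $Z'$. The letter $y$ ranges over its support. Write $Y_{j,\alpha}$ for the restriction of $Y$ to $B_{j,\alpha}$. Put $O_j=(Z_j,Y_{j,Z_j})$ and $O=(O_1,\dots,O_\ell)$, so that $E\,h(S(Z))=I(Y;O)$.

*Step 1: a transcript that retains half of the information.* We define $T=(T_1,\dots,T_\ell)$ recursively. Let

$$\pi_j(\alpha,v)=P(Y_{j,\alpha}=v\mid T_{<j}).$$

If $\pi_j(O_j)\le1/2$, we say that step $j$ is *recorded*, and we set $T_j=O_j$ and $G_j=\log(1/\pi_j(O_j))$. Otherwise we set $T_j=*$ and $G_j=0$.

Given a value $\tau$ of $T_{<j}$, the coordinate $Z_j$ is uniform and independent of $Y$. We claim that

$$\tfrac12H(Y_{j,Z_j}\mid Z_j,T_{<j}=\tau)\le E[G_j\mid T_{<j}=\tau]\le I(Y;T_j\mid T_{<j}=\tau). \tag{2}$$

For the first inequality, fix $Z_j=\alpha$. At most one value $v$ is unrecorded. If there is one, it has probability $1-u>1/2$ and contributes $(1-u)\log\frac1{1-u}\le u\log\frac1u$ to the entropy. The recorded values have total probability $u$, so they contribute at least $u\log\frac1u$.

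For the second inequality, write the mutual information as the average, over the values of $T_j$, of the Kullback–Leibler divergence of the updated law of $Y$ from its law given $\tau$. A recorded value $(\alpha,v)$ conditions $Y$ on an event of probability $\pi_j(\alpha,v)$, so its divergence is $\log(1/\pi_j(\alpha,v))$. The divergence for $*$ is nonnegative. This proves (2).

Since $T_{<j}$ is a function of $O_{<j}$, the chain rule and (2) give

$$I(Y;O)=\sum_jH(Y_{j,Z_j}\mid Z_j,O_{<j})\le\sum_jH(Y_{j,Z_j}\mid Z_j,T_{<j})\le2I(Y;T). \tag{3}$$

*Step 2: few steps are recorded.* Let $M$ be the number of recorded steps. Let $\eta>0$ be the total probability of the values of $Y$ that have mass at most $1/2$. Each such value has mass at most $\min(1/2,\eta)$, so

$$H(Y)\ge\eta,\qquad H(Y)\ge\eta\log(1/\eta). \tag{4}$$

We claim that

$$EM\le H(Y),\qquad EM\le\eta\log(2n). \tag{5}$$

A recorded step has $G_j\ge1$, so the first bound follows from (2) and the chain rule. The same argument applies conditionally on any initial segment of the transcript. It shows that the expected number of later recorded steps is at most $\log n$. Conditioning on the transcript up to the first recorded step, we obtain $EM\le P(M\ge1)\log(2n)$.

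It remains to check that $P(M\ge1)\le\eta$. This is trivial unless some value $y_0$ has mass greater than $1/2$. In that case, $Y=y_0$ produces only stars. Indeed, by induction, an initial run of stars has probability one given $Y=y_0$. The conditional mass of $y_0$ after this run therefore still exceeds $1/2$, and the next step is again unrecorded when $Y=y_0$. This proves (5).

*Step 3: passing from $Z$ to $Z'$.* The construction defines a fixed map $\mathsf T$ with $T=\mathsf T(Y,Z)$. It is defined for every $y$ and every $z\in F^\ell$, and it depends only on $z$ and the restriction of $y$ to $S(z)$. Put $T'=\mathsf T(Y,Z')$, using the same map. By data processing,

$$E\,h(S(Z'))\ge I(Y;T'). \tag{6}$$

Fix a possible value $(y,\tau)$ of $(Y,T)$. Once $y$ and $\tau_{<j}$ are fixed, the next entry of the transcript depends only on $z_j$. Hence

$$R(y,\tau)=\{z:\mathsf T(y,z)=\tau\}$$

is a box. A recorded step contributes at most $1$ to its deficiency. An unrecorded step contributes $P(T_j\ne*\mid Y=y,T_{<j}=\tau_{<j})$. It follows that

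$$E\,\Lambda(R(Y,T))\le EM+\sum_jP(T_j\ne*)=2EM .$$

Call $(y,\tau)$ *regular* if $\Lambda(R(y,\tau))\le k/10$. By Markov's inequality, $(Y,T)$ is irregular with probability at most $20EM/k$. For regular pairs, Lemma 5 gives

$$1-2^{-k}\le\frac{P(Y=y,T'=\tau)}{P(Y=y,T=\tau)}\le1+2^{-k}. \tag{7}$$

Thus, given $Y=y$, the probability of an irregular pair increases by at most $2^{-k}$ when $T$ is replaced by $T'$. A value $y_0$ of mass greater than $1/2$ never gives an irregular pair, since its only box is $F^\ell$. The probability $b$ that $(Y,T')$ is irregular therefore satisfies

$$b\le\frac{20EM}{k}+2^{-k}\eta .$$

Using (4), (5) and $2^{-k}\le1/k\le\theta$, we get

$$b\le\frac{21H(Y)}k,\qquad b\le21\theta\eta. \tag{8}$$

*Step 4: comparing the conditional entropies.* The indicator that $(Y,T')$ is irregular has entropy at most $b\log(e/b)$. Condition on this indicator, and apply Gibbs' inequality on the regular part. This gives

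$$H(Y\mid T')\le b\log\frac eb+b\log n+\sum_{(y,\tau)\text{ regular}}P(Y=y,T'=\tau)\log\frac1{P(Y=y\mid T=\tau)} .$$

By (7), the sum is at most $(1+2^{-k})H(Y\mid T)\le H(Y\mid T)+\theta H(Y)$. By (8), $b\log n\le21\theta H(Y)$. The function $u\log(e/u)$ increases on $(0,1]$, so (8) and (4) give

$$b\log\frac eb\le21\theta\eta\log\frac e{21\theta\eta}\le21\theta\left(1+\log\frac e{21\theta}\right)H(Y).$$

Adding these bounds and using $21\log(21/e)>43$, we find

$$H(Y\mid T')\le H(Y\mid T)+\beta H(Y).$$

Equivalently, $I(Y;T')\ge I(Y;T)-\beta h(N)$. The result follows from (3) and (6). $\square$

### 3.3 Removing the factor one half

Proposition 6 also applies to conditional distributions, so it can be iterated. Let $U_t$ be the union of $t$ independent copies of $S(Z')$, with $U_0=\emptyset$.

**Proposition 7** *Suppose that $0<\theta\le1/32$ and $\kappa+1\le\theta k$. Then, for every $t\ge1$ and every $\mu\in\mathcal M_\kappa$,*

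$$E\,\mu(U_t)\ge E\,\mu(S(Z))-2^{-t}-42\theta\log(1/\theta).$$

**Proof.** The inequality is preserved by convex combinations, so we treat the two kinds of generators of $\mathcal M_\kappa$ separately.

Suppose first that $\mu$ comes from a table of size at most $2^\kappa$, with random profile $Y$ and entropy function $h$. Fix $V\subseteq N$. Apply Proposition 6 to the law of $Y$ given each value of its restriction to $V$, and average. We obtain

$$\begin{aligned}E\,h(V\cup S(Z'))-h(V)&\ge\tfrac12\bigl[E\,h(V\cup S(Z))-h(V)\bigr]-\beta\bigl[h(N)-h(V)\bigr]\\&\ge\tfrac12\bigl[E\,h(S(Z))-h(V)\bigr]-\beta h(N).\end{aligned}$$

Put $d_i=E\,\mu(S(Z))-E\,\mu(U_i)$. Averaging over $V=U_i$ and dividing by $h(N)$ gives $d_{i+1}\le d_i/2+\beta$. Since $d_0\le1$, we have $d_t\le2^{-t}+2\beta$.

Suppose now that $\mu$ is $\kappa$-additive. Then

$$\mu(S(z))=\sum_{|A|\le\kappa}a^\mu(A)\,\mathbf 1\{A\subseteq S(z)\}.$$

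The blocks are disjoint, so each term depends on at most $\kappa\le k$ coordinates of $z$. Hence $E\,\mu(S(Z))=E\,\mu(S(Z'))$, which is at most $E\,\mu(U_t)$ by monotonicity. $\square$

## 4 A population that no small table reproduces

We now construct criteria for which $S(Z)$ carries almost all the information and $U_t$ almost none. Pairwise independent sets of small rank in a linear matroid were used by Dughmi, Kalayci and Patel [9], on a ground set of size exponential in the rank. We need the rank and the order of independence both to be proportional to the number of criteria.

### 4.1 Preliminaries on algebraic geometry codes

We use the following result of Garcia and Stichtenoth [11] (see also [16, Chapter 7]). *For every prime power $s$ and every $i\ge1$, there is a function field with full constant field $\mathbb F_{s^2}$ that has genus $g<s^i$ and more than $(s-1)s^i$ rational places.*

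Put

$$F=\mathbb F_{s^2},\qquad k=s^i,\qquad\ell=(s-1)k,$$

and choose distinct rational places $P_\infty,P_1,\dots,P_\ell$. For an integer $d\ge0$, let $\mathcal A_d\subseteq F^\ell$ be the image of the Riemann–Roch space $\mathcal L(dP_\infty)$ under evaluation at $P_1,\dots,P_\ell$. These linear spaces increase with $d$ and have the following standard properties [16, Chapters 1 and 2].

(A1) The coordinatewise product of a word of $\mathcal A_d$ and a word of $\mathcal A_{d'}$ belongs to $\mathcal A_{d+d'}$.

(A2) We have $\dim\mathcal A_d\le d+1$. If $d<\ell$, then $\dim\mathcal A_d\ge d+1-g\ge d-k$, and a nonzero word of $\mathcal A_d$ has at most $d$ zero coordinates.

(A3) A uniformly random word of $\mathcal A_{3k}$ is $k$-wise uniform.

For (A3), subtracting $k$ of the evaluation places from $3kP_\infty$ leaves a divisor of degree $2k>2g-2$. By the Riemann–Roch theorem the dimension drops by exactly $k$, so evaluation at these places maps onto $F^k$.

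The combination of (A1) and (A3) is familiar from secret sharing [5]. Polynomials with coefficients in Riemann–Roch spaces, such as those below, are used in list decoding [15].

### 4.2 Definition of the criteria

Fix $t\ge5$, and put

$$D=2^t,\qquad s=8D^2,\qquad d=3Dk,\qquad L=s\log|F|=2s\log s .$$

Note that $d<\ell$. Draw $f=(f_0,\dots,f_{D-1})$ uniformly from $\mathcal A_d^D$, and define

$$W_{j,\alpha}=\sum_{r=0}^{D-1}f_r(j)\,\alpha^r\qquad(1\le j\le\ell,\ \alpha\in F).$$

Take $s$ independent copies of the whole array $W$, and write field elements in a fixed basis over $\mathbb F_2$. The block $B_{j,\alpha}$ consists of the $L$ binary criteria that encode the $s$ copies of $W_{j,\alpha}$. This uses

$$q_i=\ell s^2L=2(s-1)s^{i+3}\log s \tag{9}$$

criteria. If $q>q_i$, the remaining criteria are set to zero. Let $p_0$ be the resulting binary table, and write $h_0=h_{p_0}$ and $\nu_0=\nu_{p_0}$.

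**Proposition 8** *We have $h_0(N)\ge D(3D-1)kL$. Moreover:*

(i) *$\nu_0(S(z))\le2/D$ for every $z\in\mathcal A_{3k}$;*

(ii) *$\nu_0(S(Z))=1$ with probability at least $1-1/D$ when $Z$ is uniform on $F^\ell$.*

**Proof.** The linear map $f\mapsto W$ is injective, since $D\le|F|$. By (A2),

$$h_0(N)=LD\dim\mathcal A_d\ge D(3D-1)kL .$$

Likewise, $h_0(S(z))$ is $L$ times the rank of the $F$-linear map

$$\Phi_z:\mathcal A_d^D\to F^\ell,\qquad\Phi_z(f)=\sum_{r=0}^{D-1}f_rz^r,$$

where products and powers are taken coordinatewise.

If $z\in\mathcal A_{3k}$, then (A1) shows that the image of $\Phi_z$ lies in $\mathcal A_{d+3k(D-1)}$. The rank is therefore at most $6Dk-3k+1\le2(3D-1)k$. This proves (i).

For (ii), fix $f\ne0$. By (A2), the polynomial $\sum_rf_r(j)X^r$ is nonzero for at least $\ell-d$ indices $j$. For each of them it vanishes at $Z_j$ with probability at most $D/s^2\le1/s$, and these events are independent. There are at most $s^{2D(d+1)}$ choices of $f$, and

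$$\ell-d-2D(d+1)=(2D^2-3D-1)k-2D\ge1 .$$

By the union bound, $\Phi_Z$ is injective with probability at least $1-1/s\ge1-1/D$. $\square$

### 4.3 Lower bound on the error of the Choquet integral

**Theorem 9** *There is an absolute constant $\gamma>0$ with the following property. Let $0<\delta<1/2$, and let $q$ and $\kappa$ be integers with $1\le\kappa\le\gamma\delta^{12}q$. Then there is a binary table $p$ on $q$ criteria such that, for every $\mu\in\mathcal M_\kappa$:*

(i) *the mean error over the population satisfies*

$$\sum_xp(x)\,\bigl|C_x^\mu-C_x^{\nu_p}\bigr|\ge\frac12-\delta;$$

(ii) *there are profiles $x,x'\in[0,1]^q$ with $C_x^{\nu_p}\ge1-3\delta$ and $C_{x'}^{\nu_p}\le3\delta$, but $C_{x'}^\mu>C_x^\mu$.*

**Proof.** *Parameters.* Let $t\ge5$ be the least integer with $24t\,2^{-t}\le\delta$, and define $D$ and $s$ as in Subsection 4.2. We have $t>5$, so minimality gives $D<48t/\delta$. Hence

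$$4Ds^5\log s=2^{17}(2t+3)D^{11}\le2^{17}(2t+3)(48t)^{12}\,2^{-t}\,\delta^{-12}.$$

The coefficient of $\delta^{-12}$ is bounded in $t$, and we let $1/\gamma$ be its supremum. The hypothesis then gives $q\ge4\kappa Ds^5\log s$.

In particular, $q\ge q_1$ in the notation of (9). Choose the largest $i$ with $q_i\le q$, and perform the construction of Subsection 4.2 with $k=s^i$. Since $q<q_{i+1}<2ks^5\log s$, we have

$$\kappa+1\le2\kappa\le k/D .$$

Let $Z$ be uniform on $F^\ell$ and $Z'$ uniform on $\mathcal A_{3k}$, and write $U=U_t$. By (A3), Proposition 7 applies with $\theta=1/D$. For every $\mu\in\mathcal M_\kappa$ it gives

$$E\,\mu(S(Z))-E\,\mu(U)\le\frac{42t+1}D. \tag{10}$$

On the other hand, Proposition 8 and subadditivity give

$$E\,\nu_0(S(Z))\ge1-\frac1D,\qquad\nu_0(U)\le\frac{2t}D\quad\text{for every value of }U. \tag{11}$$

*The population.* Let $p$ be the law of the following random profile. With probability $1/D$, it is drawn from $p_0$. Otherwise it is $\mathbf 1_{S(Z)}$ or $\mathbf 1_U$, with equal probabilities.

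Each of the last two components has entropy at most $t\ell\log|F|\le tkL$. The choice of the component has entropy at most $\log3\le tkL$. Consequently, for all $S\subseteq N$,

$$\frac{h_0(S)}D\le h_p(S)\le\frac{h_0(S)}D+2tkL .$$

Proposition 8 gives $h_0(N)/D\ge2DkL$. Dividing the bounds for $S$ by those for $N$, we obtain

$$\|\nu_p-\nu_0\|\le\frac{2tkL}{h_0(N)/D}\le\frac tD. \tag{12}$$

*Assertion (i).* By (11) and (12),

$$E\,\nu_p(S(Z))-E\,\nu_p(U)\ge1-\frac{4t+1}D .$$

Subtracting (10) yields

$$E\bigl|\mu(S(Z))-\nu_p(S(Z))\bigr|+E\bigl|\mu(U)-\nu_p(U)\bigr|\ge1-\frac{46t+2}D .$$

The score of an indicator profile is the weight of its coalition. The mean error under $p$ is therefore at least

$$\frac12\left(1-\frac1D\right)\left(1-\frac{46t+2}D\right)\ge\frac12-\frac{24t}D\ge\frac12-\delta .$$

*Assertion (ii).* Conditioning on the event in Proposition 8(ii) increases the expectation of $\mu(S(Z))$ by at most $1/D$. By (10), there are a coalition $S$ with $\nu_0(S)=1$ and a value $V$ of $U$ such that

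$$\mu(S)-\mu(V)\le\frac{42t+2}D\le2\delta .$$

By (11) and (12), $\nu_p(S)\ge1-\delta$ and $\nu_p(V)\le\delta$. The profiles

$$x=(1-2\delta)\mathbf 1_S,\qquad x'=2\delta\,\mathbf 1_N+(1-2\delta)\mathbf 1_V$$

thus have the required scores under $\nu_p$. Finally, $C_{x'}^\mu-C_x^\mu\ge2\delta-2\delta(1-2\delta)>0$. $\square$

### 4.4 The number of profiles as a function of the tolerance

**Corollary 10** *If $0<\varepsilon<1/2$ and $\delta=(1-2\varepsilon)/4$, then*

$$2^{\lfloor\gamma\delta^{12}q\rfloor}<n(q,\varepsilon)\le2^q .$$

*If $1/2\le\varepsilon<1$, then*

$$(1-\varepsilon)q+1\le n(q,\varepsilon)\le q+2 .$$

**Proof.** Since $1/2-\delta>\varepsilon$, the first lower bound follows from Theorem 9(i) with $\kappa=\lfloor\gamma\delta^{12}q\rfloor$. It is trivial when this integer is zero. The upper bounds follow by taking $p'=p$ and from Proposition 4(ii), respectively.

For the remaining bound, consider a table $p'$ of size $n$. Starting from the empty coalition, repeatedly add a criterion that separates two profiles not yet separated. Each addition increases the number of distinct restrictions. We thus reach a coalition $S$ with $|S|\le n-1$ and $\nu_{p'}(S)=1$. If $p$ is uniform on $\{0,1\}^q$, the error on $S$ is at least $1-(n-1)/q$. $\square$

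## 5 Conclusion

We have shown that no way of selecting, synthesizing or weighting profiles removes the exponential worst-case cost of the method of [13]. For binary criteria, a linear number of weighted profiles achieves an error of one half of the score range, and any fixed smaller error requires $2^{\Theta(q)}$ profiles. The lower bound persists when many small tables are averaged with one another and with fuzzy measures of low additivity order. It applies to every scale with at least two levels.

The bound concerns these representations, not arbitrary descriptions of a fuzzy measure. Indeed, $p_0$ is uniform on a binary linear code, so $\nu_0$ can be computed exactly from a generator matrix. The constants are also far too small for the theorem to give numerical guidance when there are few criteria.

A quantitative gap remains. By Proposition 4 and Theorem 9, the worst-case error of the best uniform approximation from $\mathcal M_\kappa$ to the fuzzy measure of a binary table falls below $1/2$ by at least $\kappa/(10q)$ and at most $O((\kappa/q)^{1/12})$, for $1\le\kappa\le q$. We have not determined the exact order of this quantity, nor the base of the exponential in Corollary 10.
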